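# How Close Can a Reduction Get to the Best BR-Tree? Tight Bounds on Calls and Missed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A BR-tree speeds up binary relevance (BR) by placing gates, binary classifiers that prune subtrees, above the $m$ label classifiers. We ask how well a reduction to weighted binary classification can compete with the best gates from a given class, on a fixed complete binary tree. Suppose that some choice of gates makes $c$ classifier calls and misses $\varepsilon$ of BR's positive labels per example. Given an exact learner for a class of finite VC dimension, we train a backtracking predictor with $O(c\log\log\log m)$ calls and $O(\varepsilon\log m)$ misses, using $O(m\log^5 m)$ binary problems. In the worst case over classes, both factors are optimal among reductions that solve polynomially many binary problems and access examples only through classifiers. If such a reduction must return an ordinary BR-tree, it can need $m^{1-o(1)}$ calls to find half of the positive labels, while the best gates find them all with $O(\log m)$.

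## 1. Introduction

Binary relevance (BR) evaluates one classifier per label, which is too slow when the number of labels $m$ is large. Jasinska & Dembczyński (2015) proposed BR-trees as a remedy. The BR classifiers become the leaves of a tree, and every internal node receives a *gate* that decides whether its subtree is searched. The gates are trained from the leaves upwards, one weighted binary problem per node. The resulting Hamming regret exceeds that of BR by at most the gates' average weighted false negatives.

This guarantee concerns the errors that the trained gates happen to make. It does not say whether other gates from the same class would be much faster or more accurate. The question matters for restricted classes, where the value of a gate depends on what the other gates on its path reject.

We determine how far the method can be improved in this respect. Bottom-up training can lose the entire speed-up, even with threshold gates on a line. We give a reduction that is within a factor $O(\log\log\log m)$ of any BR-tree over the class in calls, and simultaneously within $O(\log m)$ in missed labels. We then prove matching lower bounds for black-box reductions, whatever prediction procedure they use. Changing the prediction procedure is necessary: with one gate per node, these reductions need almost linear time in the worst case.

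Later theory has concentrated on probabilistic label trees. Wydmuch et al. (2018) and Jasinska-Kobus et al. (2020) bound their regret. Busa-Fekete et al. (2019) optimize the tree structure and bound prediction cost in terms of training cost and estimation error. These bounds compare node models with true conditional probabilities. We know of no earlier bound on both calls and misses relative to the best gates in a class.

Several of our tools have precedents. Bengio et al. (2010) train the nodes of a multi-class tree through a joint convex relaxation. Sequences of rejecting classifiers appear in detection cascades (Viola & Jones, 2001), and accumulated scores in soft cascades (Bourdev & Brandt, 2005). Our optimizer is that of Frank & Wolfe (1956), with a multiplicative analysis in the style of Plotkin et al. (1995). Feige et al. (1994) use backtracking for noisy binary search with constant overhead. There, a wrong turn can be detected at the current node, whereas our evidence may lie at any ancestor. Oracle lower bounds for reductions appear in Beygelzimer & Langford (2009).

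Section 2 defines the problem, and Section 3 examines bottom-up training. Section 4 presents the new reduction and Section 5 the lower bounds. Section 6 concludes. The theorems are proved in the appendices.

## 2. Problem statement

Let $m=2^k$ with $k\ge4$. Logarithms are to base 2. An *instance* consists of a distribution of examples $x$, trained BR classifiers $b_1,\dots,b_m$, and a class $\mathcal H$ of gates containing both constants. All classifiers take values in $\{0,1\}$, and a gate *rejects* when it returns 0. Write $s=\mathbb E\sum_i b_i(x)$.

A *predictor* $\pi$ is a possibly randomized procedure that accesses $x$ only by calling gates and BR classifiers. It outputs the labels $i$ for which it called $b_i$ and received 1. Let $\mathrm{calls}(\pi)$ be its expected number of calls. Let $\mathrm{miss}(\pi)$ be the expected number of labels with $b_i(x)=1$ that it does not output. Each miss changes the normalized Hamming loss by at most $1/m$, so

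$$\mathrm{reg}_H(\pi)\le \mathrm{reg}_H(\mathrm{BR})+\mathrm{miss}(\pi)/m. \tag{1}$$

A *reduction* draws an unlabeled sample of any size. A *query* assigns a real weight $\omega(x)$ to every sample point. An oracle answers with a gate $h\in\mathcal H$ minimizing

$$\sum_x\omega(x)\,(1-h(x)),$$

breaking ties by a fixed order. This is exact weighted classification with labels $[\![\omega(x)>0]\!]$ and importances $|\omega(x)|$.

The reduction may be adaptive, randomized and computationally unbounded. It observes sample points only through the BR classifiers and the gates returned so far. It outputs a predictor that uses only these classifiers.

## 3. Label Tree Classifiers with Restricted Gates

Fix a complete binary tree $T$ whose leaves are the labels. Let $\mathrm{Path}(n)$ be the set of nodes from the root to $n$, inclusive. A *BR-tree over $\mathcal H$* has a gate $h_j\in\mathcal H$ at each internal node $j$ and the classifier $b_i$ at leaf $i$. It calls the classifier at a node exactly when no strict ancestor rejects. For BR-trees, (1) is Theorem 5.1 of Jasinska & Dembczyński (2015).

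A *cascade tree* allows a list of gates at each internal node. The gates are called in order, and the first rejection prunes the subtree.

Bottom-up training uses the number $v_j(x)$ of positive leaves that can be reached from $j$ through the gates already trained. The example is positive with importance $v_j(x)$ if $v_j(x)>0$, and negative with importance 1 otherwise. The two classes may be given additional positive costs.

**Proposition 3.1.** *Let $x$ be uniform on $[0,1]$. Let $b_i$ indicate the $i$-th of $m$ equal intervals, with the leaves in their natural order, and let $\mathcal H$ consist of the half-lines. Some BR-tree has $2k+1$ calls and no misses. Bottom-up training on the population, with any class costs at each node, has $\mathrm{miss}>1/2$ or $\mathrm{calls}\ge m/32$.*

*Proof.* For the first claim, let the root accept and let every other gate separate its interval from its sibling's.

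Now consider a non-root node in the left half. Its positive examples lie in $[0,1/2]$. A gate $[\![x\ge\theta]\!]$ with $\theta<1$ is strictly worse than either $[\![x\le1/2]\!]$ or the constant 0. So, up to null sets, the trained gate has the form $[\![x\le\theta]\!]$. The right half is symmetric.

If $\mathrm{miss}\le1/2$, one half, say the left, contains a set $G$ of measure at least $1/4$ on which the label is found. Every $x\in G$ also reaches the leaf of every larger $x'\in G$. Hence $\mathrm{calls}\ge m|G|^2/2\ge m/32$. ∎

The gates in this example repeat each other's work. This suggests training them jointly.

## 4. Backtracking BR-trees

We assign to each internal node $j$ a distribution $\alpha_j$ over $\mathcal H$ and put

$$p_j(x)=\Pr_{h\sim\alpha_j}[h(x)=0],\qquad f_n(x)=\sum_{j\in \mathrm{Path}(n)\setminus\{n\}}p_j(x).$$

Let $S(x)=\{n:f_n(x)<1/2\}$. For an ordinary BR-tree, this is the set of called nodes. Training makes $S(x)$ small while keeping $f_i(x)$ small at positive leaves. It approximately minimizes the sample mean of the convex loss

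$$\ell_\alpha(x)=\sum_{n\in T}\varphi(f_n(x))+\lambda\sum_i b_i(x)f_i(x),\qquad \varphi(f)=\frac1k\log\big(1+2^{k(3-4f)}\big).$$

**Algorithm 1** Learning of a backtracking BR-tree

1. Set $\eta=1/(18k^4)$. Concentrate every $\alpha_j$ on the constant 1.
2. Repeat $\lceil(2/\eta)\ln(8m)\rceil$ times:
   - For every internal node $j$, obtain $h_j$ from the oracle with weights
   $$\omega_j(x)=\lambda\sum_{i\text{ below }j}b_i(x)+\sum_{n\text{ strictly below }j}\varphi'(f_n(x)).$$
   - Update all nodes by $\alpha_j\leftarrow(1-\eta)\alpha_j+\eta\,\delta_{h_j}$.

At prediction time, a *probe* of $j$ calls a fresh gate drawn from $\alpha_j$. We want to reach the leaves with small $f_i$ using little more than $|S(x)|$ probes. The difficulty is that a search which accidentally leaves $S(x)$ may find no further rejections below. It must return to the ancestors, but it cannot afford to probe them all repeatedly.

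The search proceeds level by level with a frontier $F$. A node is *visited* once it has been in $F$, and *alive* while its subtree meets $F$. For an alive node $j$ we maintain two numbers:

- $\sigma_j$ is the number of visited nodes in its subtree.
- $r_j$ is the number of nodes in its *chain*. The chain starts at $j$ and goes upwards to the first node that has an alive sibling or is the root, inclusive.

Probes are drawn in batches and filed under *types*. Let $\kappa=\lceil\log k\rceil$, let $Y$ be the least power of two with $Y\ge\kappa^3$, and let $\tau=\log Y$. The *light* types $0,\dots,\kappa$ have limit $\tau$. The *heavy* type $g=1,2,\dots$ has limit $g$. The size of a batch is 64 times its limit.

**Algorithm 2** Prediction with a backtracking BR-tree

1. Set $F=\{\text{root}\}$.
2. Do the following $k$ times. Apply the rules below, in any fixed order, until none applies. Then *expand*, replacing $F$ by the children of its nodes.
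   - **(a)** If an alive $j$ lacks a light type $t$ with $2^t\le r_j$, draw one batch at $j$ and file it under all such types.
   - **(b)** If an alive, unflagged $j$ has $\sigma_j\ge Y^2r_j$, flag it permanently.
   - **(c)** If an alive, flagged $j$ lacks a heavy type $g$ with $2^{g-1}\le\sigma_j$, draw a batch of that type at $j$.
   - **(d)** If $n\in F$ and the rejections of some type on $\mathrm{Path}(n)$ reach that type's limit, remove $n$ from $F$.
3. Call $b_i$ for each $i\in F$ and output the positive labels.

Rule (a) rechecks a branch after a competing branch has died, and the dead branch pays for the check. Rules (b) and (c) check more strongly when a subtree outgrows its chain.

**Theorem 4.1.** *For every $\alpha$ and $x$, Algorithm 2 makes $O(|S(x)|\log\log k)$ calls in expectation. It fails to reach leaf $i$ with probability at most $700f_i(x)$.*

Together, the two algorithms give the main upper bound.

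**Theorem 4.2.** *Let $\mathcal H$ have VC dimension $d$. Let $c\ge1$ and $\varepsilon>0$ be given, and suppose that some BR-tree over $\mathcal H$ has $\mathrm{calls}\le c$ and $\mathrm{miss}\le\varepsilon$. With $\lambda=c/(k\varepsilon)$ and*

$$N=O\big(m^2(k+c/\varepsilon)^2(d+\log(1/\delta))\big)$$

*unlabeled examples, Algorithm 1 makes $O(m\log^5m)$ queries. With probability at least $1-\delta$, the resulting predictor satisfies*

$$\mathrm{calls}=O(c\log\log\log m),\qquad \mathrm{miss}=O(\varepsilon\log m).$$

By (1), the regret exceeds that of BR by $O(\varepsilon\log m/m)$. In the example of Proposition 3.1, the number of calls falls from $\Omega(m)$ to $O(\log m\,\log\log\log m)$, with arbitrarily few misses given enough data. The drawback is that a polylogarithmic number of gates must be trained and stored per node.

## 5. Lower Bounds

In each of the following theorems, fix any reduction that makes at most $q$ queries. The instance may depend on the reduction and has $|\mathcal H|=O(qm^2)$. Its VC dimension is therefore $O(\log m)$ when $q$ is polynomial in $m$. The claims about the returned predictor hold with probability at least $9/10$, whatever the sample size.

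**Theorem 5.1.** *There is an instance with $s=1/2$ on which some BR-tree has no misses and at most $c=O(\log m\,\log\log m)$ calls, while the returned predictor has*

$$\mathrm{miss}>s/2\quad\text{or}\quad\mathrm{calls}=\Omega(c\log\log\log m).$$

The triple logarithm is thus unavoidable, even if half of the positive labels may be lost. The instance has $D\approx\log k$ scales that contribute equally to the cost. Pruning errors compound across them, so most scales require $\Omega(\log D)$ repetitions.

**Theorem 5.2.** *For every integer $2\le w<k$, there is an instance with $s>0$ on which some BR-tree has at most $2k+1$ calls and $\mathrm{miss}=s/w$, while the returned predictor has*

$$\mathrm{miss}>s/2\quad\text{or}\quad\mathrm{calls}\ge m\,2^{-w-2}.$$

Take $w=\lceil\gamma k\rceil$ for a fixed $\gamma\in(0,1)$. Then avoiding an $\Omega(\log m)$ factor in misses requires $\Omega(m^{1-\gamma})$ calls. Positive labels are rare in this instance, so the theorem concerns the multiplicative guarantee and says little about additive error.

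**Theorem 5.3.** *Suppose that the reduction always returns a cascade tree. There is an instance with $s\ge3/4$ on which some BR-tree has no misses and at most $2k+2$ calls, while the returned tree has $\mathrm{miss}>s/2$ or $\mathrm{calls}=\Omega(\log^2m)$. If the reduction always returns a BR-tree, the last bound can be replaced by $m\,2^{-3\sqrt{\log m}-2}$.*

No choice of training order or importance weights can therefore repair ordinary BR-trees in this model.

The factor $\log m$ in calls is attainable by cascades. Draw $2k$ gates from each $\alpha_j$ trained in Theorem 4.2. A node outside $S(x)$ is then reached with probability at most $e^{-k}$, and leaf $i$ is missed with probability at most $2kf_i(x)$. By (4) in Appendix A, this gives $O(c\log m)$ calls and $O(\varepsilon\log^2m)$ misses in expectation over the draw.

## 6. Conclusions

Relative to the best BR-tree over a class, the worst-case price of training by a black-box reduction is $\Theta(\log\log\log m)$ in calls and $\Theta(\log m)$ in missed labels. One predictor attains both factors, and it does so by returning to nodes that it has already passed. The lower bounds use specially constructed classes. Whether an efficient method that exploits the structure of linear gates can do better remains open. We have not optimized constants or evaluated the method empirically.

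## References

Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Bengio, S., Weston, J., and Grangier, D. Label embedding trees for large multi-class tasks. In *NIPS*, 2010.

Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. In *KDD*, 2009.

Bourdev, L. and Brandt, J. Robust object detection via soft cascade. In *CVPR*, 2005.

Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3, 1956.

Jasinska, K. and Dembczyński, K. Consistent label tree classifiers for extreme multi-label classification. 2015.

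Jasinska-Kobus, K., Wydmuch, M., Dembczyński, K., Kuznetsov, M., and Busa-Fekete, R. Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.

Plotkin, S., Shmoys, D., and Tardos, É. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20, 1995.

Viola, P. and Jones, M. Rapid object detection using a boosted cascade of simple features. In *CVPR*, 2001.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In *NeurIPS*, 2018.

## A. Proofs of the upper bounds

### A.1. Proof of Theorem 4.1

Fix $x$ and omit it from the notation. Let $B$ be the final number of visited nodes. We bound the misses, show that there are $O(\tau B)$ probes, and prove $\mathbb EB\le3|S|$. This suffices because $\tau=O(\log\log k)$.

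**Misses.** Fix a leaf $i$ and a type with limit $L$. Each ancestor receives at most one batch of this type, and the type is assigned before the batch is drawn. The number of rejections is therefore dominated by a sum of independent Bernoulli variables with mean $64Lf_i$. It reaches $L$ with probability at most $z^L$, where $z=64ef_i$.

If $z\le1/2$, a union bound over the types gives

$$(\kappa+1)z^\tau+\sum_{g\ge1}z^g\le4z\le700f_i,$$

since $\kappa+1\le2^\tau$. If $z>1/2$, the claim is trivial.

**Light probes.** A node receives a light batch at most once initially and at most once per increase of $r_j$. Expansion does not change the chains of existing nodes.

Removing $n$ from $F$ kills exactly the $r_n$ nodes of its chain. Let $u$ be the top of this chain. The only chains that change are those whose top was the sibling of $u$. The nodes with such chains form a single path from that sibling towards the frontier, so there are at most $r_n$ of them. Each node dies at most once. Hence there are at most $2B$ light batches, containing $O(\tau B)$ probes.

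**Heavy probes.** Fix a power of two $z\ge Y^2$ and put $A=z/Y$. We count the nodes $j$ that are flagged while $z\le\sigma_j<2z$. At that moment $r_j<2z/Y^2$.

Suppose first that the frontier is fewer than $A$ levels below $j$. Then $j$ has at least $z$ visited descendants at distance less than $A$. Each node is such a descendant of at most $A$ nodes, so this case covers at most $BA/z=B/Y$ nodes.

Otherwise, consider the tree $T_A$ of nodes that have a visited descendant at distance $A$ by the end of the run. Its leaves have disjoint visited subtrees of size greater than $A$, so it has at most $B/A$ leaves. Cut $T_A$ into unbranched segments, each starting at the root or at a child of a branching node. There are at most $2B/A$ segments.

The node $j$ belongs to $T_A$. The top of its chain is the root or has an alive sibling, and that sibling also belongs to $T_A$. Thus $j$ is among the first $2z/Y^2$ nodes of its segment. This case covers at most $(2B/A)(2z/Y^2)=4B/Y$ nodes.

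A flagged node with final size $\sigma$ receives $O(\log^2(2\sigma))$ heavy probes. At most $5(2\kappa+1)B/Y$ flagged nodes have $\sigma\le k^2$, and together they receive $O(\kappa^3B/Y)=O(B)$ probes. For $\sigma>k^2$ we have $\log^2(2\sigma)=O(\sigma/k)$. The final sizes of the internal nodes sum to at most $kB$, so these nodes also receive $O(B)$ probes.

**Visited nodes.** We use the following inequality. Select a collection of probes, deciding on each before seeing its outcome. Let $\mu$ be the running sum of their rejection probabilities and $R$ their running number of rejections. Since $1-p/2\le2^{-p/2}$, the process $2^{\mu/2-R}$ is a nonnegative supermartingale. Its maximal inequality gives

$$\Pr[\mu/2-R\ge y\text{ at some time}]\le2^{-y}. \tag{2}$$

Define the *weight* $\beta_j\le p_j$ of an internal node as the length of $[f_j,f_j+p_j]\cap[1/4,1/2]$. If $\beta_j>0$, then $j\in S$ and $f_j+p_j>1/4$. Every path has total weight at most $1/4$, and the strict ancestors of a node outside $S$ have total weight exactly $1/4$.

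Call a visited node outside $S$ *checked* if, at the expansion that created it, its flagged ancestors had weight at least $1/8$. Otherwise it is *unchecked*, and its unflagged ancestors had weight at least $1/8$.

*Checked nodes.* Each node outside $S$ lies strictly below a unique $a\in S$ with $f_a+p_a\ge1/2$. All the weight of its ancestors lies on $\mathrm{Path}(a)$.

Fix $a$ and $g$. The expansions that start with $2^{g-1}\le\sigma_a<2^g$ create at most $3\cdot2^g$ nodes below $a$ in total. Suppose one of these nodes is checked. At that expansion, every flagged node on $\mathrm{Path}(a)$ has a batch of heavy type $g$. These batches have $\mu\ge64g/8$, and $R<g$ because rule (d) does not apply. By (2), this has probability at most $2^{-3g}$.

The expected number of checked nodes is therefore at most $|S|\sum_{g\ge1}3\cdot4^{-g}=|S|$.

*Unchecked nodes.* For a node $a$ and a light type $t$, let $\Pi_{a,t}$ consist of the nodes in the subtree of $a$, at distance less than $2^t$ from $a$, that have received type $t$.

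When $j$ joins $\Pi_{a,t}$, its chain contains $a$. From then on, every frontier node below $a$ is also below $j$. Consequently $\Pi_{a,t}$ lies on a single path, and it is contained in $\mathrm{Path}(n)$ for every frontier node $n$ below $a$.

Let $E_{a,t}$ be the event that, at some expansion, $a$ is alive and $\Pi_{a,t}$ contains the whole path from $a$ to a node $j$ with $f_j+p_j>1/4$. Apply (2) to the type-$t$ batches of $\Pi_{a,t}$ together with the type-0 batches of the strict ancestors of $a$. On $E_{a,t}$ they have $\mu\ge16\tau$ and $R<2\tau$. Hence

$$\Pr[E_{a,t}]\le2^{-6\tau}=Y^{-6}. \tag{3}$$

Let $n_j$ be the number of nodes created strictly below $j$ while $j$ is unflagged. There are at most $8\sum_j\beta_jn_j$ unchecked nodes.

Take $j$ with $\beta_jn_j>0$, and consider the last expansion that contributes to $n_j$. At its start $\sigma_j<Y^2r_j$, so $n_j\le3Y^2r_j$. Let $t$ be maximal with $2^{t+1}-1\le r_j$. Then $n_j\le12Y^22^t$.

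Each of the lowest $2^t$ nodes $a$ in the chain of $j$ has $r_a\ge2^t$, and so has received type $t$. For each of them, $a\in S$, $j\in\Pi_{a,t}$, and $E_{a,t}$ occurs. Charge $\beta_j$ to each of these $2^t$ pairs $(a,t)$. The nodes that charge a given pair lie on one path, so the pair receives at most $1/4$. By (3), the expected number of unchecked nodes is at most

$$8\cdot12Y^2\cdot\frac14\sum_{a\in S}\sum_{t=0}^{\kappa}\Pr[E_{a,t}]\le24(\kappa+1)Y^{-4}|S|\le|S|.$$

Adding the nodes of $S$ and the checked nodes gives $\mathbb EB\le3|S|$. ∎

### A.2. Proof of Theorem 4.2

The function $\varphi$ is positive, decreasing and convex, with

$$\varphi(0)\le4,\qquad\varphi(1/2)\ge1,\qquad\varphi(1)\le1/m.$$

The function $\psi(z)=\ln(1+e^z)$ satisfies $\psi''\le\psi'\le\min(1,\psi)$. Hence $|\varphi'|\le\min(4,3k\varphi)$ and $\varphi''\le9k^2\varphi$.

Let $\Phi(\alpha)$ and $\hat\Phi(\alpha)$ be the population and sample means of $\ell_\alpha$. Let $\alpha^*$ represent the given BR-tree. It has $f_n=0$ at called nodes and $1\le f_n\le k$ elsewhere. Thus

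$$\Phi(\alpha^*)\le4c+2+\lambda k\varepsilon\le7c.$$

Each $f_n$ is a sum of at most $k$ functions from the convex hull of $1-\mathcal H$. Convex hulls preserve Rademacher complexity, and composition with an $L$-Lipschitz function multiplies it by $O(L)$. The losses therefore have complexity $O((1+\lambda)mk\sqrt{d/N})$, and their range is $O((1+\lambda)mk)$. With probability $1-\delta$, the uniform deviation is at most a constant times the complexity plus a constant times the range multiplied by $\sqrt{\log(2/\delta)/N}$ (Bartlett & Mendelson, 2002). The stated sample size thus ensures $|\Phi-\hat\Phi|\le1$ for all $\alpha$.

One round changes each $f_n$ by $\eta\Delta$ with $|\Delta|\le k$. By the derivative bounds, the Taylor remainder of $\varphi$ is at most

$$\tfrac12\,\eta^2k^2\cdot9k^2e^{3k^2\eta}\varphi(f_n)\le\tfrac\eta2\,\varphi(f_n).$$

Moreover, $\omega_j(x)=\partial\ell_\alpha(x)/\partial p_j(x)$, so the oracle answers jointly minimize the linearization of $\hat\Phi$. Convexity now gives

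$$\hat\Phi(\alpha_{\rm new})\le(1-\eta/2)\,\hat\Phi(\alpha)+\eta\,\hat\Phi(\alpha^*).$$

Initially $\hat\Phi\le8m$. After the prescribed $O(k^5)$ rounds, $\hat\Phi(\alpha)\le2\hat\Phi(\alpha^*)+1$, and so $\Phi(\alpha)\le18c$. Both parts of the loss are nonnegative, which yields

$$\mathbb E|S(x)|\le18c,\qquad\mathbb E\sum_ib_i(x)f_i(x)\le18k\varepsilon. \tag{4}$$

Theorem 4.1 completes the proof. ∎

## B. Proofs of the lower bounds

### B.1. Hiding gates from the oracle

A *template* consists of a random variable $\xi$ and the following objects:

- BR classifiers and $O(m)$ *public* gates, including the constants, all of which are functions of $\xi$;
- *hidden* bits $u_j$, indexed by a set $J$ of internal nodes and jointly distributed with $\xi$.

Put $p_j(\xi)=\Pr[u_j=0\mid\xi]$. A *decoy* for $j$ is a bit that equals 0 with probability $p_j(\xi)$, independently of everything else given $\xi$.

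**Lemma B.1.** *For every template and every reduction with at most $q$ queries, there is an instance whose class consists of the public gates, the hidden bits and $O(qm^2)$ decoys, on which the oracle returns no hidden bit with probability at least $9/10$.*

*Proof.* Let $M=10qm$. An example consists of $\xi$ and, for each $j\in J$, a block of $M$ bits. One position $\nu_j$ in the block holds $u_j$, and the others hold decoys. The class consists of the public gates and all these coordinates. Choose the positions $\nu_j$ independently and uniformly, once for the whole instance.

Using the same sample and random choices, compare the actual run with the *reference run*, in which all hidden coordinates are deleted from the class. If the two runs differ, then at their first difference some hidden coordinate $j$ beats the reference answer. It follows that this coordinate is returned at some point of the run in which it alone is restored.

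In that run, the $M$ bits of block $j$ are independent and identically distributed given $\xi$, and conditionally independent of the other available bits. The run is therefore independent of $\nu_j$ and returns it with probability at most $q/M$. A union bound over $J$ gives probability at most $1/10$. Some fixed choice of positions does at least as well. ∎

On this event, the returned predictor can be simulated on a fresh example by a *coin predictor*. Such a predictor calls BR classifiers and public gates, and tosses fresh coins that reject with probability $p_j(\xi)$, each at unit cost. Repeated calls to one decoy are answered from memory. It remains to prove the bounds for coin predictors.

### B.2. Proof of Theorem 5.1

**The template.** Let $D$ be maximal with $2D+2^{D+1}-2\le k$, so that $k=\Theta(2^D)$. We may assume that $D$ is large. Take a complete 4-ary tree $Q$ of depth $D$. Give each vertex at depth $j\ge1$ a set of $L_j=2^{D-j}$ *sites*.

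Embed $Q$ in $T$. Each four-way branching uses two levels. Each non-root vertex at depth $j$ becomes a path of $2L_j$ internal nodes, two per site, followed by its next branching or by a leaf. An initial path makes the total depth $k$. The only public gates are the constants.

Under the law $P_0$, each non-root vertex of $Q$ is *marked* independently with probability $1/2$, at a uniformly chosen site, and all labels are negative. For a leaf $i$ of $Q$, the law $P_i$ conditions the marks on the path to $i$ being unmarked, and makes label $i$ alone positive. Draw $\xi$ from $P_0$ with probability $1/2$, and otherwise from $P_i$ for a uniform $i$. Thus $s=1/2$.

The site nodes carry hidden bits. At a marked site exactly one of the two bits, chosen uniformly, rejects. At every other site both accept. A coin therefore rejects with probability $1/2$ at a marked site, and never elsewhere.

**The good BR-tree.** Use the hidden bits at site nodes, the constant 1 at the other embedded internal nodes, and the constant 0 elsewhere. This tree has no misses.

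Under $P_0$ it enters $2^{j+1}$ depth-$j$ vertices of $Q$ in expectation. Under $P_i$, group these vertices by the length $a$ of their common path with $i$. This gives the bound $\sum_{a\le j}4^{j-a}2^{-(j-a-1)}\le2^{j+2}$. Each entry costs $O(L_j)$ calls, so we may take $c=\Theta(D2^D)$.

**Coin predictors.** Suppose that $\mathrm{miss}\le s/2$. Let $c_0$ be the expected number of calls under $P_0$, so that $\mathrm{calls}\ge c_0/2$. We may assume $c_0\le D^22^D/4$, since otherwise the theorem holds.

Run the predictor under $P_0$. Independently choose a uniform leaf $i$ of $Q$, with path $v_1,\dots,v_D$. Define:

- $U_j$, the event that $v_1,\dots,v_j$ are unmarked;
- $C$, the event that $b_i$ is called;
- $t_j$, the number of coins tossed at $v_j$, divided by $L_j$.

Conditioned on $U_D$, this run agrees with the run under $P_i$ until $b_i$ is called. Hence $\Pr[C\mid U_D]\ge1/2$.

Fix $i$ and a complete transcript in which no coin on its path rejects. Given that $v_j$ is marked, the prescribed tosses at $v_j$ all accept with probability at least $2^{-t_j}$, by Jensen's inequality over the sites. The probability of the transcript is therefore at least its probability given $U_D$, multiplied by $\prod_j(1+2^{-t_j})/2$. Counting only calls to leaves, we obtain

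$$c_0\ge4^D\Pr[C]\ge2^D\,\mathbb E\Big[[\![C]\!]\prod_j(1+2^{-t_j})\ \Big|\ U_D\Big].$$

By Markov's inequality, with conditional probability at least $1/4$ the event $C$ occurs and the product is at most $D^2$. Since $\log(1+z)\ge z$ on $[0,1]$, we then have $\sum_j2^{-t_j}\le2\log D$. So at least $D/2$ indices satisfy

$$t_j\ge\theta:=\log\frac{D}{4\log D}.$$

Writing $a_j=\Pr[t_j\ge\theta\mid U_D]$, we conclude that $\sum_ja_j\ge D/8$.

It remains to remove the conditioning below $v_j$. Let $Z_j$ count the leaves of $Q$ below $v_j$ whose paths have no mark strictly below $v_j$, and put $W_j=Z_j/2^{D-j}$. Averaging over the choice of $i$ below $v_j$ gives

$$a_j=\mathbb E\big[[\![t_j\ge\theta]\!]\,W_j\mid U_j\big].$$

Independently of $U_j$, the variable $Z_j$ is a generation size in a branching process with offspring mean 2 and variance 1. Hence $\mathbb EW_j^2\le1+\sum_{r\ge1}2^{-r-1}=3/2$. By Cauchy–Schwarz, $\Pr[t_j\ge\theta\mid U_j]\ge\frac23a_j^2$. Counting now only the coins,

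$$c_0\ge\sum_j4^jL_j\,2^{-j}\,\theta\cdot\tfrac23a_j^2\ge\frac{D2^D\theta}{96}=\Omega(c\log D).$$

Finally, $\log D=\Theta(\log\log\log m)$. ∎

### B.3. Proof of Theorem 5.2

Fix a node at depth $w$, with $m'=2^{k-w}$ leaves below it. With probability $s=1/m'$, one of these leaves, chosen uniformly, is positive. Otherwise no label is positive. The only public gates are the constants.

The $w$ strict ancestors of the node carry hidden bits. If no label is positive, exactly one bit, chosen uniformly, rejects. If a label is positive, all the bits reject with probability $1/w$, and otherwise all accept.

Use these bits on the path, the constant 1 in the subtree, and the constant 0 elsewhere. This BR-tree has $\mathrm{miss}=s/w$ and at most $2w+1+2m's\le2k+1$ calls.

Every coin rejects with probability $1/w$ regardless of $\xi$. So a coin predictor behaves as on an all-negative example until it calls the positive leaf. If $\mathrm{miss}\le s/2$, it must call at least $m'/2$ leaves in expectation on an all-negative example. These examples have probability at least $1/2$, giving $\mathrm{calls}\ge m'/4$. ∎

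### B.4. Proof of Theorem 5.3

Fix $2\le w\le k$. With probability $1-2^{-w}$, an example is *ordinary* and has one uniformly chosen positive label. Otherwise it is *blank* and has none. The public gate $e_j$ accepts every blank example, and accepts an ordinary example exactly when its label is below $j$.

Nodes at depth less than $w$ carry hidden bits. On ordinary examples $u_j=e_j$. On a blank example, one of these $w$ depths is chosen uniformly, and exactly the bits at that depth reject. Using $u_j$ at these nodes and $e_j$ below them gives no misses and at most $2k+2$ calls.

Consider a cascade tree built from public gates and decoys. Its behavior on an ordinary example is determined by the label. If $\mathrm{miss}\le s/2$, it finds at least $m/2$ of the labels. Let $\bar t$ be the average number of gates on the paths to these labels. Ordinary examples alone give $\mathrm{calls}\ge\bar t/4$.

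None of these paths contains the constant 0. A blank example therefore passes such a path of $t$ gates with probability at least $(1-1/w)^t\ge4^{-t/w}$. By Jensen's inequality,

$$\mathrm{calls}\ge\frac m2\,2^{-w-2\bar t/w}.$$

For a BR-tree we have $\bar t=k$, and $w=\lceil\sqrt k\rceil$ gives $\mathrm{calls}\ge m\,2^{-3\sqrt k-2}$.

For a general cascade tree take $w=\lfloor k/2\rfloor$. If $\bar t\le wk/8$, then $\mathrm{calls}\ge m^{1/4}/2$. Otherwise $\mathrm{calls}\ge wk/32$. Both bounds are $\Omega(k^2)$. ∎
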